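# Hessian Variation and Orbit Counts Determine Generalization in Invariant Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Hessian measures are widely used to explain why models trained with label-invariant augmentation generalize. For losses in $[0,C]$ with a Lipschitz Hessian, Zhang, Zhang, Liu and Ré bound the augmented test loss by $(1+\epsilon)$ times the training loss, a Hessian distance term of order $\sqrt{C\mathcal H/n}$, and a remainder of order $n^{-3/4}$. We show that under the same hypotheses the Hessian distance term can be deleted and the remainder reduced to $O(1/n)$. We then find the optimal coefficient. On a ball of radius $R$ in $\mathbb R^d$, with a $\rho$-Lipschitz Hessian and $\log n\le d^{1/3}$, the whole error is at most a universal constant times
$$\frac{C}{\epsilon n}\Big(\log (2d)+d\log\big(1+\rho R^3/C\big)+\log(2/\delta)\Big).$$
Thus the dimension enters only logarithmically when the Hessian varies slowly, which group averaging can bring about. A refinement accounts for the number of orbits and allows $\epsilon=0$. In the same range of $n$, it is matched in every parameter by a lower bound whose instances have $\mathcal H=0$.

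## 1 Introduction

Many reasoning tasks come with a group $\mathcal G$ of input transformations that preserve the label. Zhang, Zhang, Liu and Ré [1] use such transformations to accelerate grokking, and support their method with a generalization bound. Write $L_{\mathcal G}$ and $\hat L_{\mathcal G}$ for the test and training losses averaged over the group. For a loss in $[0,C]$ with a Lipschitz Hessian, their Theorem 4.1 states that
$$L_{\mathcal G}(f_W)\le(1+\epsilon)\hat L_{\mathcal G}(f_W)+(1+\epsilon)\sqrt{C\mathcal H/n}+O\big(n^{-3/4}\log(1/\delta)\big).\tag{1}$$
Here $\mathcal H=\sup_{W,g}W^\top\mathbb E[\nabla^2_+\ell(f_W(gx),y)]W$, and $\nabla_+^2$ is the positive part of the Hessian. Since $W$ is learned from the sample, we read (1) uniformly over the weight space.

The constant in the remainder is unspecified, and the bound shows no gain from the group. Parameter counting is the main alternative. Long and Sedghi [2] obtain an error of order $d\log(n)/n$ for Lipschitz losses with $d$ parameters. This decays faster than (1), but it is vacuous when $d\ge n$ and makes no use of the Hessian assumption.

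We determine what these hypotheses imply. Two quantities matter: the number $N$ of orbits, and the scale-free variation $\kappa=\rho R^3/C$ of the Hessian of the orbit-averaged loss. For $\kappa\le1$ and $\log n\le d^{1/3}$, the effective number of parameters is of order
$$\min\{N,\log (2d)\}+\kappa\min\{N,d\}.$$

A Taylor expansion alone does not give this. Applying matrix concentration to the quadratic part and uniform convergence to the remainder leaves the slow term $\kappa\sqrt{d/n}$, because the remainder need not be small where the loss is small. At $\kappa=1/d$ and $n=d^3$, both that argument and [2] give errors of order at least $d^{-2}$. The true rate is $d^{-3}\log d$.

Our contributions are: i) a strengthening of (1) with no Hessian distance term and an $O(1/n)$ remainder; ii) a fast rate whose dimension dependence interpolates between $\log d$ and $d$, which is the main technical result; iii) a matching lower bound, which also shows that the constant hidden in (1) cannot be dimension-free.

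## 2 Our Approach

We first set up the problem, then show how invariance acts on its parameters, and finally describe the decomposition behind the upper bound.

### 2.1 Problem Setup

A finite or compact group $\mathcal G$ acts on the inputs, and $\mathbb E_g$ denotes the uniform average over it. For $z=(x,y)$, put
$$\ell_z(W)=\mathbb E_g\,\ell(f_W(gx),y).$$
This function depends only on the orbit $\{(gx,y):g\in\mathcal G\}$. Given independent samples $z_1,\dots,z_n\sim\mathcal D$, let
$$L_{\mathcal G}(f_W)=\mathbb E_{z\sim\mathcal D}\,\ell_z(W),\qquad \hat L_{\mathcal G}(f_W)=\frac1n\sum_{i=1}^n\ell_{z_i}(W).$$
Norms are Euclidean for vectors and spectral for matrices. The letters $K$ and $c$ denote positive universal constants, which may change between occurrences.

**Assumption 2.1.** *The weight space $\mathcal W\subset\mathbb R^d$ is a convex body contained in the ball of radius $R$ about the origin. Each $\ell_z$ maps $\mathcal W$ to $[0,C]$ and is twice differentiable, with*
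$$\|\nabla^2\ell_z(W)-\nabla^2\ell_z(W')\|\le\rho\|W-W'\|.$$
*The distribution $\mathcal D$ is supported on at most $N$ orbits, where $N=\infty$ is allowed. We set $\kappa=\rho R^3/C$.*

With $N=\infty$, these are the hypotheses of [1], whose proof works on a Euclidean ball (Lemma A.5 there). We need them only after averaging over the group, and we assume nothing about $\mathcal H$. Our upper bounds pass to every subset of $\mathcal W$.

### 2.2 Measuring the Effect of Invariance

**Example 2.2 (Modular addition).** The transformations $(a,b)\mapsto(a+j,b-j)$ modulo $p$ divide the $p^2$ inputs into $N=p$ orbits.

**Example 2.3 (Embedding tables).** Let the trained weights be a $p\times k$ table of token embeddings. Suppose that for each $x$, every row is read by $gx$ with probability at most $s/p$ over $g$. This holds with $s=2$ for modular addition. It also holds for graphs on $s$ nodes whose names are permuted within a vocabulary of size $p$.

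Suppose the unaveraged losses have $\rho_0$-Lipschitz Hessians, and let $\Pi_x$ project onto the rows read by $x$. The difference of the Hessians at $W$ and $W'$ lies between $\pm\rho_0\|W-W'\|\Pi_x$ in the semidefinite order. Since $\mathbb E_g\Pi_{gx}\preceq(s/p)I$, we may take $\rho=s\rho_0/p$. Averaging therefore reduces $\kappa$ by the factor $p/s$.

### 2.3 Splitting the Loss by Curvature

The difficult case is small $\kappa$. Take $C=R=1$. Each loss is within $O(\kappa)$ of a nonnegative quadratic, but an additive error of $\kappa$ per example is too large for a fast rate.

We show that nonnegativity forces a smaller error in the sharp directions. The part of the quadratic with curvature above $\lambda$ is at most twice the loss plus $O(\kappa^2/\lambda)$. A log-determinant program then selects a limited number of examples, whose sharp parts we treat by matrix concentration. All the remaining quadratic parts are small wherever the training loss is small, and we treat them by chaining. The choice $\lambda\approx\kappa\sqrt d$ balances the errors.

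## 3 Sharp Generalization Guarantees for Invariant Functions

Fix $\epsilon\in[0,1]$ and $\delta\in(0,1)$. Define
$$\mathrm{Gap}=\sup_{W\in\mathcal W}\big\{L_{\mathcal G}(f_W)-(1+\epsilon)\hat L_{\mathcal G}(f_W)\big\},\qquad \phi(k)=\min\Big\{1,\sqrt{\frac kn},\frac{k}{\epsilon n}\Big\},$$
omitting the last entry when $\epsilon=0$. The rate is
$$\Delta(x)=\phi\Big(\min\{N,\log(2d)\}+\log\frac2\delta\Big)+\min\{1,\kappa\}\,\phi\big(\min\{N,\,x\log(2+\kappa)\}\big),$$
evaluated at $x=d$ or at
$$d_n=d+\sqrt d\,\log^3(2d)\log(2n).$$
Note that $d_n\le Kd$ when $\log n\le d^{1/3}$. Any fixed exponent below $1/2$ would serve equally well.

**Theorem 3.1.** *Under Assumption 2.1, each of the following holds with probability at least $1-\delta$.*

*(a) For every convex body $\mathcal W$,*
$$\mathrm{Gap}\le KC\,\phi\big(\min\{N,d\log(2+\kappa)\}+\log(2/\delta)\big).$$

*(b) If $\mathcal W$ is the ball of radius $R$, then*
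$$\mathrm{Gap}\le KC\,\Delta(d_n).$$
*In particular, if $\epsilon>0$ and $\log n\le d^{1/3}$, then for all $W\in\mathcal W$,*
$$L_{\mathcal G}(f_W)\le(1+\epsilon)\hat L_{\mathcal G}(f_W)+\frac{KC}{\epsilon n}\Big(\log(2d)+d\log(1+\kappa)+\log\frac2\delta\Big).\tag{2}$$

**Theorem 3.2.** *Let $d,N\ge2$, $n\ge1$, $C,R>0$, $\rho\ge0$, $\epsilon\in[0,1]$ and $0<\delta\le1/100$. For every compact group $\mathcal G$, there is a problem satisfying Assumption 2.1 on the ball of radius $R$ for which $\mathcal H=0$ and*
$$\Pr\big[\mathrm{Gap}\ge cC\,\Delta(d)\big]>\delta.$$

Both proofs are in Appendix A. Together they identify the worst-case gap as $C\Delta(d)$, up to universal constants, whenever $\log n\le d^{1/3}$. They do so for every $n$ if $\kappa\ge1$, if $\kappa=0$, or if $N\le d$. We do not determine the exact rate in the remaining regime, where $\kappa$ is small, $N>d$, and $n$ is exponentially large in a power of $d$.

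**Comparison with (1).** For a fixed problem and $\epsilon>0$, part (a) replaces both error terms of (1) by $O(\log(2/\delta)/n)$.

There is also a finite-sample comparison. Suppose (1) holds for all problems with some remainder that depends on $n,d,N,C,\rho,R,\epsilon,\delta$. Theorem 3.2 forces that remainder to be at least $cC\Delta(d)$. In the matching regimes, our entire error is therefore at most a constant times the remainder alone.

Taking $C=\rho=R=1$, $N=\infty$, $\delta=1/100$ and $n=d$ shows that the constant hidden in (1) must be at least $cd^{3/4}$ in the worst case.

**Gain from the group.** In Example 2.3, let $\mathcal W$ be the ball and put $\kappa_0=\rho_0R^3/C$. Then $d\log(1+\kappa)\le sk\kappa_0$, so the vocabulary size enters (2) only through a logarithm. For modular addition we also have $\kappa N\le2\kappa_0$. Part (b) then gives, for every $n$,
$$\mathrm{Gap}\le \frac{KC}{\epsilon n}\Big(\log(2pk)+\kappa_0+\log\frac2\delta\Big).$$
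Counting parameters would give $pk$ in place of $\log(2pk)+\kappa_0$, and counting orbits would give $p$.

## 4 Related Work

**Hessian-based bounds.** Bound (1) builds on the Hessian distance bound of Ju, Li and Zhang [3] and the trace bound of Zhang, Li and Ju [4]. Both have an $n^{-1/2}$ leading term and an $n^{-3/4}$ remainder. Lemire Paquin, Chaib-Draa and Giguère [5] derandomize PAC-Bayes bounds for smooth losses, at the price of Jacobian and Hessian terms of order $n^{-1/2}$. Our proof does not use PAC-Bayes. In particular, it avoids the prior covariance in equation (17) of [1], which depends on the learned weights.

**Fast rates.** The closest bound we know is the lemma on Lipschitz parameterized classes in [2]. For fixed $\epsilon$ and Lipschitz constant $B$ on the unit ball, its error is of order $C(d\log(Bn)+\log(1/\delta))/n$. Theorem 3.1(a) removes the $\log n$ by a standard localization argument. Our main advance is the dimension dependence in part (b), together with its optimality. Srebro, Sridharan and Tewari [6] prove optimistic rates for smooth nonnegative losses of a scalar prediction, in terms of the Rademacher complexity of the predictors. We assume no such structure.

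**Invariance.** Chen, Dobriban and Lee [7] analyze augmentation as orbit averaging, and Shao, Montasser and Blum [8] study PAC learning under invariances. Recent analyses use mutual information [9] and Fourier methods [10]. That invariance shrinks the effective input space is well known [11], and the bound by $N$ alone is elementary.

**Proof techniques.** Several steps adapt known ideas.

- The passage to high probability uses offset symmetrization [12], and the square-root chaining follows Rudelson [13].
- The curvature splitting starts from the trust-region optimality condition [14]. It is in the spirit of the Fefferman–Phong decomposition of nonnegative functions [15].
- The log-determinant program is a capped form of Kiefer–Wolfowitz design [16], which has also been used for misspecified linear models [17].
- Lemma A.6 turns a mistake bound for matrix exponentiated updates [18, 19] into a covering bound.
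- The lower-bound embeddings adapt the coordinate construction of [20] and Feldman's packing construction [21].

## 5 Conclusion

For bounded losses with a Lipschitz Hessian, worst-case generalization is governed by the variation of the orbit-averaged Hessian and the number of orbits. The Hessian distance can be removed from the bound, and making it zero does not improve the worst case. This is compatible with its empirical value on particular networks. Our constants are not optimized, and we claim no numerical certificate for language models.

Two questions remain. Can $d_n$ be replaced by $d$ for all sample sizes? Does a bound like (2) hold for the maximum loss over an orbit, which is no longer smooth?

## References

[1] H. R. Zhang, Z. Zhang, J. W. Liu, and C. Ré. "Label-Invariant Hessian Regularization Mitigates Grokking in Mathematical Reasoning".

[2] P. M. Long and H. Sedghi (2020). "Generalization bounds for deep convolutional neural networks". *ICLR*.

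[3] H. Ju, D. Li, and H. R. Zhang (2022). "Robust fine-tuning of deep neural networks with Hessian-based generalization guarantees". *ICML*.

[4] H. R. Zhang, D. Li, and H. Ju (2024). "Noise stability optimization for finding flat minima: A Hessian-based regularization approach". *TMLR*.

[5] A. Lemire Paquin, B. Chaib-Draa, and P. Giguère (2026). "Smoothness-based derandomization of PAC-Bayes bounds". arXiv:2606.19105.

[6] N. Srebro, K. Sridharan, and A. Tewari (2010). "Smoothness, low noise and fast rates". *NeurIPS*.

[7] S. Chen, E. Dobriban, and J. H. Lee (2020). "A group-theoretic framework for data augmentation". *JMLR*.

[8] H. Shao, O. Montasser, and A. Blum (2022). "A theory of PAC learnability under transformation invariances". *NeurIPS*.

[9] A. Bouyahia, F. LeBlanc, and M. Marchand (2026). "The geometry of invariant learning: an information-theoretic analysis of data augmentation and generalization". arXiv:2602.14423.

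[10] B. Tahmasebi, M. Weber, and S. Jegelka (2026). "Data augmentation: A Fourier analysis perspective". arXiv:2606.24418.

[11] J. Sokolić, R. Giryes, G. Sapiro, and M. Rodrigues (2017). "Generalization error of invariant classifiers". *AISTATS*.

[12] T. Liang, A. Rakhlin, and K. Sridharan (2015). "Learning with square loss: Localization through offset Rademacher complexity". *COLT*.

[13] M. Rudelson (1999). "Random vectors in the isotropic position". *J. Funct. Anal.*

[14] J. J. Moré and D. C. Sorensen (1983). "Computing a trust region step". *SIAM J. Sci. Stat. Comput.*

[15] C. Fefferman and D. H. Phong (1978). "On positivity of pseudo-differential operators". *PNAS*.

[16] J. Kiefer and J. Wolfowitz (1960). "The equivalence of two extremum problems". *Canad. J. Math.*

[17] T. Lattimore, C. Szepesvári, and G. Weisz (2020). "Learning with good feature representations in bandits and in RL with a generative model". *ICML*.

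[18] K. Tsuda, G. Rätsch, and M. K. Warmuth (2005). "Matrix exponentiated gradient updates for on-line learning and Bregman projection". *JMLR*.

[19] S. Aaronson, X. Chen, E. Hazan, S. Kale, and A. Nayak (2018). "Online learning of quantum states". *NeurIPS*.

[20] S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan (2009). "Stochastic convex optimization". *COLT*.

[21] V. Feldman (2016). "Generalization of ERM in stochastic convex optimization: The dimension strikes back". *NeurIPS*.

[22] R. Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.

[23] S. Boucheron, G. Lugosi, and P. Massart (2013). *Concentration Inequalities*. Oxford University Press.

[24] J. A. Tropp (2012). "User-friendly tail bounds for sums of random matrices". *Found. Comput. Math.*

## A Complete Proofs

**Proof sketch.** We reduce Theorem 3.1 to a Rademacher estimate on the set of weights with small training loss. We then prove four such estimates, two of which use the curvature splitting. Theorem 3.2 follows by embedding a finite class into concave losses.

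By rescaling, assume $C=R=1$, so that $\rho=\kappa$. The function $\phi$ is nondecreasing and concave with $\phi(0)=0$. Hence it is subadditive, and $\phi(tk)\le t\phi(k)$ for $t\ge1$.

Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs. We use the following classical facts.

- **(F1)** The unit ball of a $k$-dimensional normed space is covered by at most $(1+2/s)^k$ balls of radius $s$. If $\mathcal E\subset\mathbb R^n$ has Euclidean covering numbers $\mathcal N_2(t)$, then $\mathbb E\sup_{e\in\mathcal E}\langle\sigma,e\rangle\le K\int_0^\infty\sqrt{\log\mathcal N_2(t)}\,dt$ [22].
- **(F2)** If $Y:\mathbb R^n\to\mathbb R$ is convex and $\sqrt m$-Lipschitz, then $\Pr[Y(\sigma)>\mathbb EY+s]\le e^{-s^2/(8m)}$ for $s>0$ [23, Theorem 6.10].
- **(F3)** Independent bounded random symmetric matrices satisfy $\mathbb E\operatorname{Tr}e^{\sum_i X_i}\le\operatorname{Tr}\exp(\sum_i\log\mathbb Ee^{X_i})$. Symmetric matrices satisfy the Golden–Thompson inequality $\operatorname{Tr}e^{A+B}\le\operatorname{Tr}(e^Ae^B)$ [24].

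For a fixed sample, write $\ell_i=\ell_{z_i}$ and
$$T_m=\Big\{W\in\mathcal W:\sum_i\ell_i(W)\le m\Big\},\qquad Y_m=\sup_{W\in T_m}\sum_i\sigma_i\ell_i(W).$$
We say the sample has *complexity at most $\Gamma$* if $\mathbb E_\sigma Y_m\le\sqrt{m\Gamma}$ for every $m>0$ with $T_m\ne\emptyset$.

**Lemma A.1.** *If every sample has complexity at most $\Gamma>0$, then $\mathrm{Gap}\le K\phi(\Gamma+\log(2/\delta))$ with probability at least $1-\delta$.*

*Proof.* First let $\epsilon>0$ and $\beta=\epsilon/(2+\epsilon)$. Fix the sample and put $X=\sup_W\sum_i(\sigma_i-\beta)\ell_i(W)$.

Suppose $W$ witnesses $X>x>0$. Choose the integer $j\ge1$ with $(j-1)x/\beta\le\sum_i\ell_i(W)<jx/\beta$. Then $Y_{jx/\beta}>jx$. For $x\ge4\Gamma/\beta$ we have $\mathbb EY_{jx/\beta}\le jx/2$. Also, $Y_m$ is convex and $\sqrt m$-Lipschitz in $\sigma$, because $\ell_i^2\le\ell_i$. So (F2) gives, for such $x$,
$$\Pr[X>x]\le\min\Big\{1,\sum_{j\ge1}e^{-j\beta x/32}\Big\}\le2e^{-\beta x/32}.$$
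Integrating the tail yields $\mathbb E_\sigma e^{\beta X/64}\le3e^{\Gamma/16}$.

Let
$$Z=n(1-\beta)\,\mathrm{Gap}=\sup_W\sum_i\big[(1-\beta)L_{\mathcal G}(f_W)-(1+\beta)\ell_i(W)\big].$$
Introduce an independent sample $\ell_i'$. By Jensen's inequality and random swapping of the pairs,
$$\mathbb Ee^{\beta Z/128}\le\mathbb E\exp\Big(\frac\beta{128}\sup_W\sum_i\big[\sigma_i(\ell_i'-\ell_i)-\beta(\ell_i'+\ell_i)\big](W)\Big).$$
The supremum is at most a sum of two variables, each distributed as $X$ for a random sample. By Cauchy–Schwarz, the right side is at most $3e^{\Gamma/16}$. Markov's inequality now gives $\mathrm{Gap}\le Kk/(\epsilon n)$ with probability at least $1-\delta$, where $k=\Gamma+\log(2/\delta)$.

This proves the lemma if $\epsilon\ge\sqrt{k/n}$. If $k\ge n$, use $\mathrm{Gap}\le1$. Otherwise, including when $\epsilon=0$, apply the bound with $\epsilon'=\sqrt{k/n}$ and use $\hat L_{\mathcal G}\le1$. ∎

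**Proposition A.2.** *Every sample has complexity at most each of*

*(i) $N$, and (ii) $Kd\log(2+\kappa)$.*

*If $\mathcal W$ is the unit ball and $\kappa\le1$, its complexity is also at most each of*

*(iii) $K(\log(2d)+\kappa N)$, and (iv) $K(\log(2d)+\kappa d_n)$.*

We defer the proof to Section A.2.

### A.1 Proof of Theorem 3.1

Part (a) follows from Lemma A.1 with (i) and (ii). By subadditivity, it implies (b) when $\kappa\ge1$.

Now let $\kappa<1$, and put
$$k_0=\min\{N,\log(2d)\}+\log(2/\delta),\qquad k_1=\min\{N,d_n\}.$$
It suffices to show $\mathrm{Gap}\le K\phi(k_0)+K\kappa\phi(k_1)$. Lemma A.1 with (i), (iii) and (iv) gives
$$\mathrm{Gap}\le K\phi(k_0)+K\phi(\kappa k_1).\tag{3}$$
This settles the case $\kappa=0$. It also settles the case $k_1\le\epsilon^2n$, since then $\phi(\kappa k_1)\le\kappa k_1/(\epsilon n)=\kappa\phi(k_1)$.

In the remaining case, $\phi(k_1)=\min\{1,\sqrt{k_1/n}\}\ge\epsilon$. Let $P_z$ be the second-order Taylor polynomial of $\ell_z$ at the origin, so that $|\ell_z-P_z|\le\kappa/6$. Write
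$$\ell_z=(P_z+\kappa/2)+(\ell_z-P_z+\kappa/2)-\kappa.$$
Each term depends only on the orbit of $z$. The first lies in $[0,2]$ and has constant Hessian, so (3) with $\kappa=0$ applies to half of it. The second, divided by $\kappa$, lies in $[0,1]$ and has a $1$-Lipschitz Hessian, so (a) applies to it. Using confidence $\delta/2$ for each,
$$\mathrm{Gap}\le K\phi(k_0)+K\kappa\,\phi(k_1+k_0)+\epsilon\kappa\le K\phi(k_0)+K\kappa\,\phi(k_1).$$

Finally, (2) follows from $d_n\le Kd$ and $\min\{1,\kappa\}\log(2+\kappa)\le2\log(1+\kappa)$. ∎

### A.2 Proof of Proposition A.2

Call a subset of $\mathbb R^n$ *$t$-small* if any two of its members $e,e'$ satisfy
$$|e_i-e_i'|\le t\big(\sqrt{|e_i|}+\sqrt{|e_i'|}\big)+t^2\qquad\text{for all } i.$$

**Lemma A.3.** *Suppose $\|e\|_1\le m$ on $\mathcal E$, and $\mathcal E$ is covered by $\mathcal N(t)$ sets that are $t$-small. Then*
$$\mathbb E\sup_{e\in\mathcal E}\langle\sigma,e\rangle\le K\sqrt m\int_0^\infty\sqrt{\log\mathcal N(t)}\,dt.$$

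*Proof.* Take $e,e'\in\mathcal E$ in the same set, and put $s_i=\sqrt{|e_i|}+\sqrt{|e_i'|}$. Then $|e_i-e_i'|\le\min\{s_i^2,\,ts_i+t^2\}\le2ts_i$. Since $\sum_i s_i^2\le4m$, we get $\|e-e'\|\le4t\sqrt m$. Apply (F1). ∎

**Proof of (i).** Group the sample by orbit. Let orbit $j$ have loss $\ell^{(j)}$, multiplicity $n_j\ge1$ and sign sum $S_j$. On $T_m$, Cauchy–Schwarz gives
$$\sum_jS_j\ell^{(j)}\le\Big(\sum_jS_j^2/n_j\Big)^{1/2}\sqrt m.$$
The expectation of the right side is at most $\sqrt{Nm}$. ∎

**Proof of (ii).** For $W,V\in\mathcal W$, let $g(t)=\ell_i(W+t(V-W))$. Its second derivative is $8\kappa$-Lipschitz, so Taylor's theorem gives
$$|g'(0)|\le|4g(1/2)-3g(0)-g(1)|+2\kappa\le4+2\kappa.$$
Hence $\ell_i$ is $(8+4\kappa)$-Lipschitz in the norm whose unit ball is $\mathcal W-\mathcal W$. A translate of that ball contains $\mathcal W$. By (F1), the loss vectors over $T_m$ satisfy
$$\log\mathcal N(t)\le d\log\big(1+(32+16\kappa)/t^2\big),$$
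and one set suffices for $t\ge1$. Lemma A.3 completes the proof. ∎

For (iii) and (iv) we lift the ball to a sphere. Let $\mathbb S$ be the unit sphere of $\mathbb R^{d+1}$, and let $F_i(u)$ be $\ell_i$ evaluated at the first $d$ coordinates of $u$. Suprema over $W$ become suprema over $u\in\mathbb S$. Each $F_i$ has a $\kappa$-Lipschitz Hessian on the unit ball of $\mathbb R^{d+1}$. Put $D=d+2$ and $\tilde u=(1,u)/\sqrt2$, which is a unit vector in $\mathbb R^D$.

**Lemma A.4 (Curvature splitting).** *Let $\kappa\le1$ and $\lambda>0$. On $\mathbb S$, each $F=F_i$ can be written as*
$$F(u)=\tilde u^\top M\tilde u+\tilde u^\top B\tilde u-r(u).$$
*Here $M,B\succeq0$, $M+B\preceq21I$ and $B\preceq4\lambda I$. The function $r$ is $4\kappa$-Lipschitz with values in $[0,4\kappa]$. Moreover,*
$$\tilde u^\top M\tilde u\le2F(u)+784\,\kappa^2/\lambda.\tag{4}$$

*Proof.* **The quadratic.** Let $v$ minimize $F$ on $\mathbb S$, so that $\nabla F(v)=\gamma v$ for some real $\gamma$. For $u$ in the ball, write $h=u-v$ and define
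$$r(u)=\tfrac\kappa3\|h\|^2-\big[F(u)-F(v)-\nabla F(v)^\top h-\tfrac12h^\top\nabla^2F(v)h\big].$$
The bracket is at most $\kappa\|h\|^3/6$ in absolute value, and its gradient has norm at most $\kappa\|h\|^2/2$. Since $\|h\|\le2$,
$$0\le r(u)\le\kappa\|h\|^2,\qquad\|\nabla r(u)\|\le2\kappa\|h\|.\tag{5}$$
On $\mathbb S$ we have $v^\top h=-\|h\|^2/2$, and therefore
$$F(u)=F(v)+h^\top Ah-r(u),\qquad A=\tfrac12\nabla^2F(v)+\big(\tfrac\kappa3-\tfrac\gamma2\big)I.$$
Thus $0\le h^\top Ah\le5$ for $u\in\mathbb S$. Every vector not orthogonal to $v$ is a multiple of such a chord $h$, so $A\succeq0$. Applying $\|A^{1/2}(u-v)\|\le\sqrt5$ at $u$ and $-u$ gives $\|A\|\le5$.

Split $A=A_1+A_0$ into its spectral parts with eigenvalues above $\lambda$ and at most $\lambda$. Split $h=h_1+h_0$ along the same subspaces. With $E=[-v\;\;I]$, set
$$M=F(v)I+2E^\top A_1E,\qquad B=2E^\top A_0E.$$
The matrix bounds follow from $\|E\|^2=2$. The two quadratic forms are
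$$a:=\tilde u^\top M\tilde u=F(v)+h_1^\top Ah_1,\qquad b:=\tilde u^\top B\tilde u=h_0^\top Ah_0.$$

**The sharp part.** We claim that for $u\in\mathbb S$,
$$r(u)-b\le28\kappa\|h_1\|.\tag{6}$$
We may assume $b\le r(u)$, and hence $b\le\kappa\|h\|^2$. Note that $\|h_1\|^2\le2\|h_1\|$. If $\|h_0\|^2\le2\|h_1\|$, then $\|h\|^2\le4\|h_1\|$, and (5) gives (6).

Otherwise $\|h_0\|^2>2\|h_1\|$, and so $\|h\|^2\le2\|h_0\|^2$. Define
$$s=\frac{(u+v)^\top h_1}{\|h_0\|^2},\qquad u'=v+(1+s)h_0.$$
Then $|s|\le2\|h_1\|/\|h_0\|^2<1$. The identity $(u+v)^\top h=0$ reads $2v^\top h_0+(1+s)\|h_0\|^2=0$, which shows that $u'\in\mathbb S$. Since $F(u')\ge F(v)$,
$$r(u')\le(1+s)^2b\le b+3|s|b\le b+12\kappa\|h_1\|.$$
The segment from $u$ to $u'$ stays in the ball and within distance $2\|h_0\|$ of $v$. Its length is at most $\|h_1\|+|s|\|h_0\|\le4\|h_1\|/\|h_0\|$. By (5), $|r(u)-r(u')|\le16\kappa\|h_1\|$. This proves (6).

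Finally, $\lambda\|h_1\|^2\le a$, so
$$a=F(u)+r(u)-b\le F(u)+28\kappa\sqrt{a/\lambda}\le F(u)+a/2+392\kappa^2/\lambda.$$
Rearranging gives (4). ∎

**Lemma A.5.** *Let $\beta>0$, and let $\xi_i$ be independent bounded variables with $\mathbb Ee^{\beta\xi_i}\le1$. If the $D\times D$ matrices $M_i$ satisfy $0\preceq M_i\preceq21I$, then*
$$\mathbb E\,\lambda_{\max}\Big(\sum_i\xi_iM_i\Big)\le\frac{21\log D}{\beta}.$$

*Proof.* By Jensen's inequality, $\mathbb Ee^{t\xi_i}\le1$ for $t\in[0,\beta]$. Hence $\mathbb Ee^{\beta\xi_iM_i/21}\preceq I$. By (F3), $\mathbb E\operatorname{Tr}\exp(\beta\sum_i\xi_iM_i/21)\le D$. Apply Jensen's inequality once more. ∎

**Proof of (iii).** Fix $\beta>0$. Let $X_j$ be the sum of $\sigma_i-\beta$ over the examples in orbit $j$, so that $\mathbb Ee^{2\beta X_j}\le1$. Put $\xi_j=\max\{X_j,-\log(2)/\beta\}$. Since $\max\{y,1/2\}\le(1+y^2)/2$, we have $\mathbb Ee^{\beta\xi_j}\le1$.

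Apply Lemma A.4, with any $\lambda$, to the loss $F^{(j)}$ of each orbit. The losses are nonnegative, so
$$\sum_jX_jF^{(j)}(u)\le\sum_j\xi_jF^{(j)}(u)\le\lambda_{\max}\Big(\sum_j\xi_j(M_j+B_j)\Big)+\frac{4\kappa N\log2}\beta.$$
Lemma A.5 gives $\mathbb EY_m\le\beta m+(21\log D+3\kappa N)/\beta$. Optimize over $\beta$. ∎

The last estimate needs a covering bound for quadratic forms.

**Lemma A.6.** *Let $Q_1,\dots,Q_n$ be $D\times D$ matrices with $0\preceq Q_i\preceq\Lambda I$, and put $P=\log(D+1)\log(2n+1)$. For $s>0$, the unit ball can be partitioned into at most*
$$\exp\Big(\min\big\{D\log(1+4\sqrt\Lambda/s),\;4\Lambda P/s^2\big\}\Big)$$
*sets, on each of which every function $y\mapsto\sqrt{y^\top Q_iy}$ varies by at most $s$.*

*Proof.* The functions are $\sqrt\Lambda$-Lipschitz, so (F1) gives the first bound.

For the second, rescale to $\Lambda=1$ and pad each $Q_i$ with a zero row and column. Given $y$, let $V=\operatorname{diag}(yy^\top,1-\|y\|^2)$ and $x_i=\operatorname{Tr}(Q_iV)$. For symmetric $H$, define
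$$\Phi(H)=\log\operatorname{Tr}e^H-\operatorname{Tr}(VH)\ge0,\qquad\alpha_i=\frac{\operatorname{Tr}(Q_ie^H)}{\operatorname{Tr}e^H}.$$

Start at $H=0$, where $\Phi=\log(D+1)$. While some $i$ has $|\sqrt{x_i}-\sqrt{\alpha_i}|>s/2$, take the first such $i$. Then $Q_i\neq0$, so $\alpha_i>0$. Let $x'=(\sqrt{\alpha_i}\pm s/2)^2>0$, with the sign of $x_i-\alpha_i$, so that $x'$ lies between $\alpha_i$ and $x_i$. Replace $H$ by $H+\theta Q_i$, where $\theta=\log(x'/\alpha_i)$.

By Golden–Thompson and $e^{\theta Q_i}\preceq I+(e^\theta-1)Q_i$, this step lowers $\Phi$ by at least
$$\theta x_i-(e^\theta-1)\alpha_i\ge x'\log\frac{x'}{\alpha_i}-x'+\alpha_i\ge\big(\sqrt{x'}-\sqrt{\alpha_i}\big)^2=\frac{s^2}4.$$
So the process stops within $4\log(D+1)/s^2$ steps. The final $H$ is determined by the list of indices and signs, and there are at most $e^{4P/s^2}$ such lists. Group the vectors $y$ by their final $H$. ∎

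**Proof of (iv).** We may assume $\kappa>0$, since the case $\kappa=0$ follows by a limit. Apply Lemma A.4 to every $F_i$ with $\lambda=\kappa\sqrt D$. Put $\eta=784\kappa^2/\lambda$ and $a_i(u)=\tilde u^\top M_i\tilde u$. Fix $m$, and let $T=\{u\in\mathbb S:\sum_iF_i(u)\le m\}$.

*Step 1: selecting examples.* Let $\theta=\eta D/m=784\lambda/m$. Choose $w\in[0,1]^n$ to maximize
$$\log\det\Sigma-\theta\sum_iw_i,\qquad\text{where }\Sigma=mI+\sum_iw_iM_i.$$
Put $\tau_i=\operatorname{Tr}(\Sigma^{-1}M_i)$. By optimality, $\tau_i\ge\theta$ if $w_i>0$, and $\tau_i\le\theta$ if $w_i<1$. Hence $\theta\sum_i w_i\le\sum_i w_i\tau_i\le D$, that is, $\eta\sum_i w_i\le m$. By (4), every $u\in T$ satisfies
$$\sum_iw_ia_i(u)\le3m,\qquad\tilde u^\top\Sigma\tilde u\le4m.\tag{7}$$
Let $J=\{i:w_i=1\}$. For $i\notin J$, the bound $\tau_i\le\theta$ implies $M_i\preceq\theta\Sigma$.

*Step 2: the selected sharp parts.* Apply Lemma A.5 with $\xi_i=\sigma_i-\beta$. Together with (7), it gives
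$$\mathbb E\sup_{u\in T}\sum_{i\in J}\sigma_ia_i(u)\le\inf_{\beta>0}\Big(3\beta m+\frac{21\log D}\beta\Big)\le K\sqrt{m\log D}.\tag{8}$$

*Step 3: the residual.* Let $G_i=B_i$ for $i\in J$, and $G_i=B_i+M_i$ otherwise. Put $q_i(u)=\tilde u^\top G_i\tilde u$. What remains of $F_i$ is
$$e_i:=F_i-\mathbf 1_{i\in J}\,a_i=q_i-r_i.$$
By (7), $\sum_i|e_i|\le4m$ on $T$.

Since $\Sigma\succeq mI$, we have $G_i\preceq(788\lambda/m)\Sigma$ for all $i$. Set $y=\Sigma^{1/2}\tilde u/(2\sqrt m)$, which lies in the unit ball for $u\in T$. Then $q_i=y^\top Q_iy$, where
$$Q_i=4m\,\Sigma^{-1/2}G_i\Sigma^{-1/2}\preceq\Lambda I,\qquad\Lambda=3152\lambda.$$

Let $s(t)=\min\{t,\,t^2/(8\sqrt\kappa)\}$. Consider a subset of $T$ on which every $\sqrt{q_i}$ varies by at most $s(t)$ and every $r_i$ by at most $t^2/2$. Since $\sqrt{q_i}\le\sqrt{|e_i|}+2\sqrt\kappa$, any two of its points satisfy
$$|e_i-e_i'|\le s(t)\big(\sqrt{|e_i|}+\sqrt{|e_i'|}+4\sqrt\kappa\big)+t^2/2.$$
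Its image is therefore $t$-small. Intersecting a partition for the $q_i$ with one for the $r_i$ gives $\log\mathcal N(t)\le E_q(t)+E_r(t)$, where $E_q$ and $E_r$ are the logarithms of their sizes.

*Step 4: the entropy integrals.* By (F1), $E_r(t)\le D\log(1+32\kappa/t^2)$. Also $E_r(t)=0$ for $t^2\ge8\kappa$. Hence
$$\int_0^\infty\sqrt{E_r(t)}\,dt\le K\sqrt{\kappa D}.$$

Put $t_0=\sqrt{\kappa/\log D}$. For $t\le t_0$, the first bound in Lemma A.6 gives $E_q(t)\le D\log(1+KD(t_0/t)^2)$. Hence
$$\int_0^{t_0}\sqrt{E_q(t)}\,dt\le Kt_0\sqrt{D\log D}=K\sqrt{\kappa D}.$$
For $t\ge\sqrt\Lambda$ we have $s(t)=t$, so one set suffices and $E_q(t)=0$. In between, the second bound in Lemma A.6 gives
$$\int_{t_0}^{\sqrt\Lambda}\sqrt{E_q(t)}\,dt\le2\sqrt{\Lambda P}\int_{t_0}^{\sqrt\Lambda}\Big(\frac1t+\frac{8\sqrt\kappa}{t^2}\Big)dt\le K\sqrt{\lambda P}\,\log D.$$

Lemma A.3 and (8) now yield
$$\mathbb EY_m\le K\sqrt{m\big(\log D+\kappa D+\kappa\sqrt D\,P\log^2D\big)}\le K\sqrt{m\big(\log(2d)+\kappa d_n\big)}.\qquad∎$$

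### A.3 Proof of Theorem 3.2

We start with a lower bound of standard type for a shattered set.

**Lemma A.7.** *Let $k\ge1$ be an integer and $\delta\le1/100$. There is a distribution $\nu$ on $\{0,\dots,k\}$, with empirical distribution $\hat\nu$, such that*
$$U:=\max_{A\subseteq\{1,\dots,k\}}\big[\nu(A)-(1+\epsilon)\hat\nu(A)\big]\ge c\,\phi\big(k+\log(2/\delta)\big)$$
*with probability greater than $\delta$.*

*Proof.* Put $t=\log(1/\delta)/16$.

*Case $t\le4k$.* It suffices to obtain $U\ge c\phi(k)$. Let $\mu=\min\{n/(2k),(26\epsilon)^{-2}\}$. Give each of $1,\dots,k$ mass $\mu/n$, and put the rest on $0$. With $S_j$ the sample counts,
$$nU=\sum_{j=1}^k\big(\mu-(1+\epsilon)S_j\big)_+.$$

If $\mu\le1$, then $\Pr[S_j=0]\ge4^{-\mu}\ge1/4$. So with probability at least $1/8$, at least $k/8$ counts vanish, and $nU\ge k\mu/8$.

If $\mu>1$, each count has variance $v\ge\mu/2$ and fourth central moment at most $3v^2+v\le5v^2$. Hölder's inequality gives $\mathbb E|S_j-\mu|\ge\sqrt{v/5}$. Thus $Y=\sum_j(\mu-S_j)_+$ satisfies $\mathbb EY\ge k\sqrt{v/20}$ and $\mathbb EY^2\le k^2v$. By Paley–Zygmund, $Y\ge k\sqrt\mu/13$ with probability at least $1/80$. On that event,
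$$nU\ge Y-\epsilon k\mu\ge k\sqrt\mu/26.$$

In both subcases, $U\ge k\min\{\mu,\sqrt\mu\}/(26n)\ge c\phi(k)$ with probability greater than $\delta$.

*Case $t>4k$.* It suffices to obtain $U\ge c\phi(t)$. Set
$$\tau=\min\big\{1,\max\{2\epsilon,\sqrt{2t/n}\}\big\},\qquad\pi=\min\{1/2,\,t/(n\tau^2)\}.$$
Give the point $1$ mass $\pi$, and put the rest on $0$. On the event $\mathcal A=\{S_1\le(1-\tau)n\pi\}$ we have $U\ge\pi\tau/2\ge\phi(t)/4$.

If $\tau\ge1/2$, then $\Pr[\mathcal A]\ge(1-\pi)^n\ge e^{-2n\pi}\ge e^{-8t}$.

If $\tau<1/2$, then $n\pi\tau^2=t>4$. Under the alternative mass $(1-2\tau)\pi$, Chebyshev's inequality gives $\mathcal A$ probability at least $3/4$. The likelihood ratio of the alternative has second moment at most $(1+8\tau^2\pi)^n\le e^{8t}$. By Cauchy–Schwarz, $\Pr[\mathcal A]\ge\frac9{16}e^{-8t}$.

Either way, $\Pr[\mathcal A]\ge\sqrt\delta/2>\delta$. ∎

**Embedding the class.** List the subsets of $\{1,\dots,k\}$ as $A_1,\dots,A_{2^k}$. Suppose we have convex functions $\chi_j\ge0$ on the unit ball, and points $u_j$ in it, with $\sum_j\chi_j\le1$ and $\chi_j(u_j)=1$. For $\omega\in[0,1]$ and $z\in\{0,\dots,k\}$, define
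$$\ell_z(W)=\omega\Big(1-\sum_{j:\,z\notin A_j}\chi_j(W)\Big).$$
These losses lie in $[0,1]$, are concave, and satisfy $\ell_z(u_j)=\omega\mathbf 1_{z\in A_j}$.

To realize them, take the input space $\mathcal G\times\{0,\dots,k\}$, with $\mathcal G$ acting on the first factor. Use the label $0$, the model $f_W(g,z)=\ell_z(W)$, and the absolute loss. There are $k+1$ orbits, and concavity gives $\mathcal H=0$. By Lemma A.7,
$$\Pr\big[\mathrm{Gap}\ge c\,\omega\,\phi\big(k+\log(2/\delta)\big)\big]>\delta.\tag{9}$$

**The first term of $\Delta(d)$.** Take $k=\min\{N-1,\lfloor\log_2d\rfloor\}$ and $\omega=1$. Let $\chi_j(W)=W_j^2$, and let $u_j$ be the $j$th coordinate vector. The Hessians are constant, and $k\ge c\min\{N,\log(2d)\}$. So (9) gives the first term.

**The second term of $\Delta(d)$.** Let $s=\frac12\max\{1,\kappa\}^{-1/6}$ and $\zeta=s^2/8$. By a volume argument, the unit ball of $\mathbb R^{d-1}$ contains at least $s^{-(d-1)}$ points at mutual distance at least $s$. Lift them to unit vectors $u_j\in\mathbb R^d$.

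The caps $\{W:\|W\|\le1,\ \langle u_j,W\rangle>1-\zeta\}$ are disjoint. Indeed, a common point of two caps would force $\|u_j+u_{j'}\|>2(1-\zeta)$, and hence $\|u_j-u_{j'}\|^2<8\zeta=s^2$. Take
$$\chi_j(W)=\zeta^{-3}\big(\langle u_j,W\rangle-1+\zeta\big)_+^3,\qquad k=\min\big\{N-1,\lfloor(d-1)\log_2(1/s)\rfloor\big\}.$$
At most one $\chi_j$ is nonzero at any point. So the Hessian of $\ell_z$ is $(6\omega/\zeta^3)$-Lipschitz, even in Frobenius norm. The choice $\omega=\min\{1,\kappa\}/(6\cdot8^5)$ makes this constant equal to $\kappa$. Since $k\ge c\min\{N,d\log(2+\kappa)\}$, (9) gives the second term.

The larger of the two terms is at least $\Delta(d)/2$. Choosing the corresponding problem proves Theorem 3.2. ∎
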